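\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\Pf}{\operatorname{Pf}}

\title{Exact distribution of the first gap of the Gaussian Orthogonal Ensemble and the finite size relaxation of the spherical Sherrington-Kirkpatrick model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The late relaxation of a finite spherical Sherrington-Kirkpatrick model is governed by the spectrum of a Gaussian Orthogonal Ensemble (GOE) matrix seen from its largest eigenvalue. We compute this spectrum in the edge scaling limit. The joint density of any number of top eigenvalues, the distribution of the first gap and the density of near-extreme eigenvalues are given in closed form in terms of the Lax pair of the Painlev\'e II equation. The gap density starts as $b\,g$, where $b=0.40217\ldots$ is minus one third of the mean of the Tracy-Widom distribution, and we find the tail of the gap distribution with its constant. At zero temperature, for flat and for uniformly random initial states, we prove the predicted $N^{4/3}t^{-3}$ decay of the averaged excess energy and obtain its amplitude. For uniformly random initial states and any fixed temperature below the critical one, we determine the random limit of the correlation function and of the time-integrated energy on the time-scale $N^{2/3}$.
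\end{abstract}

\tableofcontents

\section{Introduction}

Dynamic mean-field theory sends the number $N$ of degrees of freedom to infinity at fixed time. Simulations and applications work at finite $N$, so one needs to know what replaces the mean-field description at later times. The spherical Sherrington-Kirkpatrick model~\cite{KTJ} is the natural place to look for an exact answer.

Its $N\to\infty$ relaxation was solved in~\cite{CD} and treated rigorously in~\cite{BDG}. Fyodorov, Perret and Schehr~\cite{FPS} argued that at zero temperature self-averaging ends at $t\sim N^{2/3}$, after which the averaged excess energy decays as $t^{-3}$ instead of $t^{-1}$. They left finite temperatures open. Barbier, de Freitas Pimenta, Cugliandolo and Stariolo~\cite{BPCS} confirmed the prediction numerically and found a last regime, ruled by the smallest gap among the sampled matrices. Mixing times of a spiked version of the model have been studied more recently~\cite{GGY}.

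The analyses in~\cite{FPS,BPCS} stop at the same random matrix problem. They need the distribution of the gap between the two largest GOE eigenvalues and the density of eigenvalues seen from the largest one. Both papers record that these are unknown, down to the constant that measures level repulsion at small distance. For the unitary ensemble the problem was solved by Witte, Bornemann and Forrester~\cite{WBF} and by Perret and Schehr~\cite{PS14}; see also~\cite{Liu}. For the GOE, each eigenvalue taken separately has a Painlev\'e representation~\cite{TW96,Dieng}, joint densities are Pfaffians built from the resolvent of a matrix kernel~\cite{Sosh}, and the leading behaviour of the gap density at its two ends was predicted in~\cite{PS15}. Mays, Ponsaing and Schehr~\cite{MPS} constructed skew-orthogonal polynomials as a first step towards a Painlev\'e formula for the gap. We know of no later work that reaches it.

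Here we solve this problem and draw the consequences for the dynamics:
\begin{itemize}
\item[-] in the edge scaling limit of the GOE we give closed formulas for the joint law of the top eigenvalues, the first gap and the near-extreme density (Theorem~\ref{th:main}), with the asymptotics of the gap at both ends (Theorem~\ref{th:ends});
\item[-] at zero temperature, for flat or uniform initial states, we prove the $t^{-3}$ law with its amplitude, and for flat ones we find the law of the last regime (Theorem~\ref{th:zero});
\item[-] at each fixed $T<T_c$, for uniform initial states, we find the limit of the dynamics on the time-scale $N^{2/3}$ (Theorem~\ref{th:temp}).
\end{itemize}
The method rests on a property of the orthogonal case. A GOE eigenvalue interacts with the others through the first power of their characteristic polynomial. Its density, when the others are held behind a wall, therefore obeys a linear second order equation. The Tracy-Widom density alone selects the solution, and no asymptotic analysis of skew-orthogonal polynomials is needed.

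Section~\ref{sec:model} sets up the model. Section~\ref{sec:edge} treats the spectrum and Sec.~\ref{sec:dyn} the dynamics. We conclude in Sec.~\ref{sec:disc}. Two appendices contain auxiliary proofs.

\section{The model}
\label{sec:model}

The spin vector $\vec S\in\mathbb R^N$ satisfies $|\vec S|^2=N$ and has energy density $e=-\vec S\cdot\mathbf J\vec S/(2N)$. The matrix $\mathbf J$ belongs to the GOE, diagonal included: $\E J_{ij}^2=(1+\delta_{ij})/N$. In these units $T_c=1$. The Langevin equation, in It\^o form, is
\begin{equation}
d\vec S=(\mathbf J\vec S-z\vec S)\,dt+\sqrt{2T}\,\Pi\,d\vec B,\qquad z=-2e+T(1-1/N),
\label{eq:langevin}
\end{equation}
where $\vec B$ is a standard Brownian motion and $\Pi$ projects orthogonally to $\vec S$. The correlation function is $C(t,t')=\vec S(t)\cdot\vec S(t')/N$. We consider two initial conditions. The \emph{flat} one, used in~\cite{CD,FPS,BPCS}, has projection $1$ on every eigenvector of $\mathbf J$. The \emph{uniform} one is uniformly distributed on the sphere, independently of $\mathbf J$ and $\vec B$.

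\subsection{The interaction matrix}

We order the eigenvalues as $\lambda_1>\dots>\lambda_N$, with $N\ge3$, and set
\[
a_k^N=N^{2/3}(\lambda_k-2),\qquad d_k^N=a_1^N-a_k^N,\qquad \epsilon=N^{-1/3}.
\]
Thus $d_2^N$ is the scaled first gap. The density of the $a_k^N$ on $x_1>\dots>x_N$ is
\begin{equation}
\frac{\varrho(x)}{\mathcal C_N},\qquad \varrho(x)=\prod_{i<j}(x_i-x_j)\prod_i w(x_i),\qquad w=e^{-V},\qquad V(x)=\frac x\epsilon+\frac{\epsilon x^2}4 .
\label{eq:jpdf}
\end{equation}
We use the same symbol $\varrho$ for configurations with fewer points, and we write
\[
U(x)=V'(x)^2-\epsilon N=x+\epsilon^2x^2/4 .
\]

Let $q$ be the Hastings-McLeod solution of $q''=yq+2q^3$, with $q(y)\sim\Ai(y)$ as $y\to+\infty$. Let
\[
R(y)=\int_y^\infty q^2=q'^2-yq^2-q^4 .
\]
We take the following results from the literature.
\begin{enumerate}
\item[(a)] For each $k$, $(a_1^N,\dots,a_k^N)$ converges in law to a limit $(a_1,\dots,a_k)$~\cite{RRV}. We put $d_k=a_1-a_k$. The distribution function $F_N$ of $a_1^N$ converges to the Tracy-Widom one~\cite{TW96},
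\begin{equation}
F(y)=\exp\Big[-\frac12\int_y^\infty(q+R)\Big].
\label{eq:TW}
\end{equation}
Its mean is $\E a_1=-1.2065335\ldots$~\cite{Born}.
\item[(b)] $\Prob(|a_1^N|>s)\le Ce^{-cs^{3/2}}$ uniformly in $N$. This is~\cite[Theorem 1]{LR} for $s\le2N^{2/3}$, and Gaussian concentration for larger $s$.
\item[(c)] As $y\to-\infty$, $q(y)=\sqrt{|y|/2}\,(1+O(|y|^{-3}))$ and~\cite{BBD}
\begin{equation}
F(y)\sim 2^{-11/48}e^{\zeta'(-1)/2}\,|y|^{-1/16}\exp\Big[-\frac{|y|^3}{24}-\frac{|y|^{3/2}}{3\sqrt2}\Big],
\label{eq:left}
\end{equation}
where $\zeta$ is the Riemann zeta function.
\end{enumerate}
Constants $c,C$, and those implied by $O(\cdot)$, never depend on $N$.

The central objects are, for real $y$ and complex $z_1,\dots,z_k$,
\begin{equation}
P_k^N(z_1,\dots,z_k;y)=\frac{\prod_{i<j}(z_i-z_j)}{\mathcal C_N}\int_{y>x_1>\dots>x_{N-k}}\ \prod_{j=1}^kh(z_j)\;\varrho(x)\,dx,
\label{eq:Pk}
\end{equation}
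where $h(z)=w(z)\prod_i(z-x_i)$. They are entire and antisymmetric in the $z_j$. For $z_1>\dots>z_k\ge y$, $P_k^N$ is the density of finding the top $k$ eigenvalues at the $z_j$ and all the others below the wall $y$. In particular, the joint density of the top $k$ is $P_k^N(z_1,\dots,z_k;z_k)$. The following bounds are proved in App.~\ref{app:bounds}.

\begin{lemma}\label{lem:bounds}
(i) There are random variables $\kappa_N$, all of whose moments are bounded in $N$, such that $\#\{k:d_k^N\le r\}\le\kappa_N(1+r)^{3/2}$ for every $r\ge0$.

(ii) For $k=1,2$ and every $r>0$, $|P_k^N(z_1,\dots,z_k;y)|\le C_re^{-c|y|^{3/2}}$ whenever all $|z_j-y|\le r$.
\end{lemma}

\subsection{The Lax pair}

For $g\in\mathbb C$ let $f(g,y)$ solve
\begin{equation}
f_{yy}=(y+g+2q^2)f,\qquad f\sim\Ai(y+g)\quad(y\to+\infty).
\label{eq:f}
\end{equation}
Subscripts $y$ and $g$ denote derivatives. Up to normalisation, this is the function that appears in the unitary problem~\cite{PS14}. Define
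\[
W(g,y)=\int_y^\infty q(s)f(g,s)\,ds,\qquad f_\pm=f\pm W,\qquad K(g,\tilde g;y)=\int_y^\infty f(g,s)f(\tilde g,s)\,ds .
\]
Then $f(0,y)=q$, $W(0,y)=R$ and $K(g,0;y)=W(g,y)$. These functions are entire in $g$ and $\tilde g$, and
\begin{equation}
gW=q'f-qf_y,\qquad f_g=f_y+qW .
\label{eq:lax}
\end{equation}
The relations (\ref{eq:lax}) are a form of the known Lax pair~\cite{TW94,PS14}. We rederive them in App.~\ref{app:lax}.

\section{The spectrum seen from its largest eigenvalue}
\label{sec:edge}

Let
\[
G_N(g)=\Prob(d_2^N>g),\qquad n_N(r)=\E\,\#\{k\ge1:d_k^N<r\}\qquad(g,r>0),
\]
and let $G$ and $n$ be the same quantities for the limit. The scaling functions sought in~\cite{PS15,FPS,BPCS} are the gap density $\rho_{\rm typ}=-G'$ and the near-extreme density $\rho_{\rm edge}=n'$. The Laplace transform of the latter is the late-time response function of~\cite{FPS}. Define
\begin{equation}
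D(g,\tilde g;y)=-\tfrac12\,\partial_gK(g,\tilde g;y)-\tfrac14\,f_+(g,y)\,f_-(\tilde g,y).
\label{eq:D}
\end{equation}

\begin{theorem}\label{th:main}
In the edge scaling limit of the GOE:

(i) The density of $(a_1,\dots,a_k)$ at $a_j=y+g_j$, with $g_1>\dots>g_k=0$, is
\[
F(y)\,\Pf\,[D_{ij}],\qquad D_{ij}=D(g_i,g_j;y).
\]
For odd $k$ the matrix has one more row and column, with $D_{i,k+1}=-D_{k+1,i}=\frac12f_+(g_i,y)$ and $D_{k+1,k+1}=0$.

(ii) The first gap is distributed according to
\begin{equation}
G(g)=\frac12\int_{-\infty}^\infty F(y)\Big[f(g,y)+\int_y^\infty q(s)f(g,s)\,ds\Big]dy .
\label{eq:gap}
\end{equation}

(iii) The mean number of eigenvalues within a distance $r$ of the largest one, itself included, is
\begin{equation}
n(r)=\int_{-\infty}^\infty F(y)\Big[K(-r,-r;y)+\frac12f_-(-r,y)\Big(1-\int_{-r}^0f_+(g,y)\,dg\Big)\Big]dy .
\label{eq:dos}
\end{equation}
The functions $G_N$ and $n_N$ extend to entire functions, which converge to $G$ and $n$ locally uniformly.
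\end{theorem}

\begin{theorem}\label{th:ends}
As $r\to0$, both $\rho_{\rm typ}(r)$ and $\rho_{\rm edge}(r)$ equal $b\,r+O(r^2)$, with
\begin{equation}
b=-\tfrac13\,\E a_1=0.4021778\ldots
\label{eq:b}
\end{equation}
As $g\to\infty$,
\begin{equation}
G(g)\sim2^{-151/96}\,e^{1/4+\zeta'(-1)/2}\,g^{-25/64}\exp\Big[-\frac23g^{3/2}+\frac{4\sqrt2}3g^{3/4}-\frac{2^{7/4}}3g^{3/8}\Big].
\label{eq:tail}
\end{equation}
\end{theorem}

The rest of this section proves the two theorems.

\subsection{One eigenvalue in front of a wall}

Put $\Psi_N(x,y)=P_1^N(x;y)$, so that $\Psi_N(y,y)=F_N'(y)$. The integral defining it runs over $N-1$ points. Let $H(x)=\sum_i(x-x_i)^{-1}$. Since $h(x)/(x-x_i)$ does not depend on $x_i$,
\begin{align*}
\sum_i\partial_{x_i}\frac{\varrho\,h(x)}{x-x_i}
&=\varrho\,h(x)\sum_i\frac1{x-x_i}\Big[\sum_{j\ne i}\frac1{x_i-x_j}-V'(x_i)\Big]\\
&=\varrho\,h(x)\Big[\frac{H^2+H'}2-V'(x)H+\frac{\epsilon(N-1)}2\Big]
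=\frac\varrho2\Big[h''(x)-\Big(U(x)+\frac\epsilon2\Big)h(x)\Big].
\end{align*}
The last step uses $h''/h=(H-V')^2+H'-\epsilon/2$. Integrate over $y>x_1>\dots>x_{N-1}$. As $\varrho$ vanishes when two points meet, only the face $x_1=y$ contributes to the left-hand side. This gives the exact equation
\begin{equation}
\partial_y\Psi_N=\frac{x-y}2\Big[\partial_x^2-U(x)-\frac\epsilon2\Big]\Psi_N .
\label{eq:pdeN}
\end{equation}
Equations of this type for averaged characteristic polynomials are known as quantum Painlev\'e equations~\cite{Nagoya}. What matters here is that, for the GOE, the average is itself an eigenvalue density.

By Lemma~\ref{lem:bounds}(ii), Cauchy's estimates and (\ref{eq:pdeN}), all derivatives of $\Psi_N$ are locally bounded uniformly in $N$. Let $\Psi$ be a subsequential limit and $u(g,y)=\Psi(y+g,y)$. Then $u$ is smooth, entire in $g$, and
\begin{equation}
2u_y=(gu)_{gg}-g(y+g)\,u,\qquad u(0,y)=F'(y).
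\label{eq:pde}
\end{equation}
This problem has at most one such solution. Indeed, the coefficients of $u=\sum_ju_j(y)g^j$ obey
\begin{equation}
(j+1)(j+2)\,u_{j+1}=2u_j'+y\,u_{j-1}+u_{j-2},\qquad u_0=F',\quad u_{-1}=u_{-2}=0 .
\label{eq:rec}
\end{equation}

We now exhibit the solution. Let $\sigma=y+g+q^2$, so that $g\sigma+q'^2-q^2\sigma=g(y+g)+R$. From (\ref{eq:f}) and (\ref{eq:lax}),
\[
f_{gy}=\sigma f+q'W,\qquad (gW)_g=q'f_y-q\sigma f .
\]
One more derivative in $g$ gives
\begin{align*}
(gW)_{gg}&=q'(\sigma f+q'W)-qf-q\sigma(f_y+qW)=[g(y+g)+R]\,W-qf,\\
gf_{gg}&=g(\sigma f+q'W)+q(q'f_y-q\sigma f-W)=[g(y+g)+R]\,f-qW .
\end{align*}
Add these two lines and $2f_g=2f_y+2qW$. Since $W_y=-qf$,
\[
(gf_+)_{gg}-g(y+g)f_+=2\,\partial_yf_++(q+R)f_+ .
\]
By (\ref{eq:TW}), $F'=\frac12(q+R)F=\frac12Ff_+(0,y)$. Hence $\frac12Ff_+$ solves (\ref{eq:pde}), and we have proved that
\begin{equation}
\Psi_N(y+g,y)\longrightarrow u(g,y)=\tfrac12F(y)f_+(g,y)
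\label{eq:Psi}
\end{equation}
locally uniformly, with all derivatives.

\subsection{Any number of eigenvalues}

By (a) it suffices to identify the limit along even $N$. Introduce
\[
\varphi(x)=w(x)(1,x,\dots,x^{N-1})^{\sf T},\qquad\chi(y)=\int_{-\infty}^y\varphi,\qquad A(y)=\int_{-\infty}^y(\chi\varphi^{\sf T}-\varphi\chi^{\sf T}).
\]
De Bruijn's formula~\cite{dB} gives $\Pf A=\mathcal C_NF_N>0$, so we can define the antisymmetric form $[v,\tilde v]=v^{\sf T}A(y)^{-1}\tilde v$.

The integrand of (\ref{eq:Pk}), multiplied by $\prod_{i<j}(z_i-z_j)$, is $\det(\varphi(x_{N-k}),\dots,\varphi(x_1),\varphi(z_k),\dots,\varphi(z_1))$. The same formula turns its integral into the Pfaffian of $A$ bordered by the vectors $v_j=\varphi(z_j)$, and by $v_{k+1}=\chi(y)$ if $k$ is odd. Taking the Schur complement of $A$ yields the standard expression (compare~\cite{Sosh})
\begin{equation}
P_k^N(z_1,\dots,z_k;y)=F_N(y)\,\Pf\big([v_i,v_j]\big).
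\label{eq:pfN}
\end{equation}
Its entries are
\[
\psi_N(x,y)=[\varphi(x),\chi(y)]=\frac{\Psi_N(x,y)}{F_N(y)},\qquad D_N(x,\tilde x;y)=[\varphi(x),\varphi(\tilde x)] .
\]

The second entry is determined by the first. For fixed vectors $v,\tilde v$, differentiating $A^{-1}$ gives
\[
\partial_y[v,\tilde v]=[v,\chi][\tilde v,\varphi]-[v,\varphi][\tilde v,\chi],\qquad \partial_y[v,\chi]=[v,\varphi]-\ell_N[v,\chi],
\]
where $\varphi,\chi$ are evaluated at $y$ and $\ell_N=[\varphi,\chi]=F_N'/F_N$. Therefore
\begin{equation}
\begin{gathered}
\partial_yD_N(x,\tilde x;y)=\psi_N(x,y)\,\partial_y\psi_N(\tilde x,y)-\psi_N(\tilde x,y)\,\partial_y\psi_N(x,y),\\
D_N(x,y;y)=(\partial_y+\ell_N)\,\psi_N(x,y).
\end{gathered}
\label{eq:DN}
\end{equation}
Integrate the first equation from $y=\tilde x$ and use (\ref{eq:Psi}) and $F>0$. It follows that $D_N$ converges, locally uniformly for real arguments, to the unique solution of (\ref{eq:DN}) with $\psi_N$ replaced by $\frac12f_+$ and $\ell_N$ by $\frac12(q+R)$.

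We check that this solution is (\ref{eq:D}). In the variables $g=x-y$, $\tilde g=\tilde x-y$, the derivative at fixed $x,\tilde x$ is $\nabla=\partial_y-\partial_g-\partial_{\tilde g}$. A tilde will denote evaluation at $\tilde g$. By (\ref{eq:lax}),
\[
\nabla f_\pm=\mp(qf_\pm+W_g),\qquad(\partial_g+\partial_{\tilde g})K=\int_y^\infty\partial_s\big(f\tilde f-W\tilde W\big)\,ds=W\tilde W-f\tilde f .
\]
Since $\partial_yK=-f\tilde f$, we get $\nabla K=-W\tilde W$. Hence
\[
4\nabla D=2W_g\tilde W+W_g\tilde f_--f_+\tilde W_g=W_g\tilde f_+-f_+\tilde W_g=f_+\nabla\tilde f_+-\tilde f_+\nabla f_+,
\]
which is the first equation. At $\tilde g=0$,
\[
4D=-2W_g+(R-q)f_+=2\nabla f_++(q+R)f_+,
\]
which is the second. Passing to the limit in (\ref{eq:pfN}) with $y=z_k$ proves Theorem~\ref{th:main}(i).

\subsection{The gap and the near-extreme density}

The identities in this subsection hold for every $N$. By the meaning of $\Psi_N$,
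\begin{equation}
G_N(g)=\int\Psi_N(y+g,y)\,dy,\qquad-G_N'(g)=\int P_2^N(y+g,y;y)\,dy .
\label{eq:GN}
\end{equation}
For $x<\tilde x<y$, let $\rho_k(x)$ be the density of the event $\{a_k^N=x,\ a_1^N<y\}$, and let $\rho_{jk}(\tilde x,x)$ be that of $\{a_j^N=\tilde x,\ a_k^N=x,\ a_1^N<y\}$. Counting the negative factors in (\ref{eq:Pk}) gives
\[
\Psi_N(x,y)=\sum_k(-1)^{k-1}\rho_k(x),\qquad P_2^N(\tilde x,x;y)=\sum_{j<k}(-1)^{k-j-1}\rho_{jk}(\tilde x,x).
\]
Now $(-1)^{k-1}+2\sum_{j<k}(-1)^{k-j-1}=1$ for every $k$. Thus $\sum_k\rho_k(x)=\Psi_N(x,y)+2\int_x^yP_2^N(\tilde x,x;y)\,d\tilde x$. Setting $y=x+r$ and integrating over $x$,
\begin{equation}
n_N(r)=\int\Big[\Psi_N(y-r,y)+2\int_{-r}^0P_2^N(y+g,y-r;y)\,dg\Big]dy .
\label{eq:nN}
\end{equation}

By Lemma~\ref{lem:bounds}(ii), formulas (\ref{eq:GN}) and (\ref{eq:nN}) define entire functions that are locally bounded uniformly in $N$. On the positive axis they converge to $G$ and $n$. This follows from (a), from the absence of atoms in the laws of the $d_k$, $k\ge2$, and from the bound $\Prob(d_k^N<r)\le C_rk^{-2}$ given by Lemma~\ref{lem:bounds}(i). Vitali's theorem makes the convergence locally uniform in $\mathbb C$.

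Dominated convergence along even $N$ then gives (\ref{eq:gap}) and
\[
n(r)=\int F(y)\Big[\tfrac12f_+(-r,y)+2\int_{-r}^0D(g,-r;y)\,dg\Big]dy .
\]
Inserting (\ref{eq:D}) and $K(0,-r;y)=W(-r,y)$ gives (\ref{eq:dos}). This completes the proof of Theorem~\ref{th:main}. \qed

\subsection{Small and large gaps}

By antisymmetry and Lemma~\ref{lem:bounds}(ii), for complex $|g|,|\tilde g|\le2$,
\[
\int P_2^N(y+g,y+\tilde g;y)\,dy=(g-\tilde g)\big[b_N+O(|g|+|\tilde g|)\big]
\]
for some $b_N$. Equation (\ref{eq:GN}) gives $G_N(g)=1-\frac12b_Ng^2+O(g^3)$. Equation (\ref{eq:nN}) gives $n_N(r)=G_N(-r)+b_Nr^2+O(r^3)$. Hence, uniformly in $N$ and $0<r\le1$,
\begin{equation}
-G_N'(r)=b_Nr+O(r^2),\qquad n_N'(r)=b_Nr+O(r^2).
\label{eq:small}
\end{equation}
Moreover $b_N=-G_N''(0)\to-G''(0)=-2\int u_2\,dy$. By (\ref{eq:rec}), $u_1=F''$ and $6u_2=2F'''+yF'$, so this limit is $-\frac13\E a_1$. This proves (\ref{eq:b}). We also record that
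\begin{equation}
\E\,\#\{k\ge3:d_k^N<r\}=n_N(r)-2+G_N(r)\le Cr^3\qquad(r>0),
\label{eq:third}
\end{equation}
where for $r\ge1$ we used Lemma~\ref{lem:bounds}(i).

For large $g$, compare $f$ with the solution $f_0$ of $f_0''=(g+\max(y,0))f_0$ that equals $\Ai(y+g)$ for $y\ge0$. It is positive and satisfies $-f_0'/f_0\ge\sqrt g$ everywhere. Solving the equation on $y\le0$ gives, uniformly there,
\[
f_0(y)=\Ai(g)\,e^{-y\sqrt g}\,(1+O(g^{-3/2})).
\]
The difference of the two potentials, $v=y+2q^2-\max(y,0)$, is integrable on $\mathbb R$ by (c). The ratio $\eta=f/f_0$ solves
\begin{equation}
\eta(y)=1+\int_y^\infty v(t)\,\eta(t)\Big[\int_y^t\frac{f_0(t)^2}{f_0(s)^2}\,ds\Big]dt,
\label{eq:volt}
\end{equation}
and the bracket is at most $1/(2\sqrt g)$. So $\eta=1+O(g^{-1/2})$ uniformly in $y$, and $|W|\le C(1+|y|)^{1/2}g^{-1/2}f_0$.

The half-line $y\ge0$ contributes $O(\Ai(g))$ to (\ref{eq:gap}). On $y<0$, by (\ref{eq:left}), the integral concentrates near $y=-s_0$ with $s_0=2^{3/2}g^{1/4}$, where $W/f\to0$. Therefore
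\[
G(g)\sim\tfrac12\Ai(g)\int_0^\infty F(-s)\,e^{s\sqrt g}\,ds .
\]
With $s=s_0+\delta$ and $\delta$ of order $s_0^{-1/2}$, the exponent is
\[
\frac{4\sqrt2}3g^{3/4}-\frac{2^{7/4}}3g^{3/8}-\sqrt{\frac{s_0}8}\;\delta-\frac{s_0}8\,\delta^2+o(1).
\]
The Gaussian integral equals $e^{1/4}\sqrt{8\pi/s_0}$. Together with $\Ai(g)\sim e^{-2g^{3/2}/3}/(2\sqrt\pi g^{1/4})$ and the prefactor in (\ref{eq:left}), this gives (\ref{eq:tail}). \qed

\section{Relaxation from infinite temperature initial states}
\label{sec:dyn}

Throughout this section $t=\tau N^{2/3}$, and $\xi_1,\xi_2,\dots$ are standard Gaussian variables, independent of each other and of the spectrum.

\subsection{Zero temperature}

At $T=0$ the projection of $\vec S(t)$ on the $k$-th eigenvector is proportional to its initial value times $e^{\lambda_kt}$. The excess energy $\Delta e=e+\lambda_1/2$ is therefore given by
\begin{equation}
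N^{2/3}\Delta e(t)=\Delta_N(\tau)=\frac12\,\frac{\sum_k\omega_k\,d_k^N\,e^{-2\tau d_k^N}}{\sum_k\omega_k\,e^{-2\tau d_k^N}},
\label{eq:Delta}
\end{equation}
with $\omega_k=1$ for the flat initial condition and $\omega_k=\xi_k^2$ for the uniform one. Let $\Delta(\tau)$ be the same expression with $d_k$ in place of $d_k^N$. Set $\theta=2$ in the flat case and $\theta=1$ in the uniform case.

\begin{theorem}\label{th:zero}
Let $T=0$ and let the initial condition be flat or uniform.

(i) For fixed $\tau>0$, $N^{2/3}\,\E\Delta e(t)\to\mathcal E(\tau):=\E\Delta(\tau)$.

(ii) $\mathcal E(\tau)\sim\mathcal A\,\tau^{-3}$ as $\tau\to\infty$. Whenever $N\to\infty$ and $t/N^{2/3}\to\infty$,
\begin{equation}
\E\Delta e(t)\sim\mathcal A\,\frac{N^{4/3}}{t^3},\qquad\mathcal A=-\frac{\zeta(3)\,\E a_1}{4\theta^3}=\begin{cases}0.04532\ldots&\text{(flat)},\\0.36258\ldots&\text{(uniform)}.\end{cases}
\label{eq:amp}
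\end{equation}

(iii) Let $\overline{\Delta e}$ be the average over $\mathcal N$ independent matrices, with flat initial conditions, and let $N,\mathcal N\to\infty$ at any relative speed. The $\mathcal N$ gaps $\mathcal N^{1/2}d_2^N$ converge to a Poisson process $\{g_j\}$ of intensity $b\,g\,dg$ on $(0,\infty)$. For $t=s\,\mathcal N^{1/2}N^{2/3}$ with $s>0$ fixed,
\[
\mathcal N^{3/2}N^{2/3}\,\overline{\Delta e}(t)\longrightarrow\frac12\sum_j\frac{g_j}{1+e^{2sg_j}}\qquad\text{in law}.
\]
\end{theorem}

\begin{proof}
Let $\Delta_N^{(j)}$ be (\ref{eq:Delta}) with both sums restricted to $k\le j$. The quantity $2\Delta_N$ is a weighted mean of the increasing sequence $d_k^N$. The weight of $d_k^N$ is at most $\omega_ke^{-2\tau d_k^N}/(\omega_1+\omega_ke^{-2\tau d_k^N})$. Averaged over the $\omega$'s, this bound equals $1/(1+e^{\theta\tau d_k^N})$. In the uniform case this is the elementary identity $\E[\alpha^2\xi_2^2/(\xi_1^2+\alpha^2\xi_2^2)]=\alpha/(1+\alpha)$, $\alpha>0$. Thus $\Delta_N\ge\Delta_N^{(j)}$ and
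\begin{equation}
\E\big[\Delta_N-\Delta_N^{(j)}\big]\le\frac12\,\E\sum_{k>j}\frac{d_k^N}{1+e^{\theta\tau d_k^N}} .
\label{eq:trunc}
\end{equation}
By Lemma~\ref{lem:bounds}(i) the $k$-th term is at most $C_\tau(1+d_k^N)^{-3}\le C_\tau\kappa_N^2k^{-2}$, so (\ref{eq:trunc}) is at most $C_\tau/j$. The same holds for the limit, by Fatou's lemma. The $\omega$-average of $\Delta_N^{(j)}$ is a bounded continuous function of $d_2^N,\dots,d_j^N$, and (i) follows from (a).

For $j=2$ and $\tau\ge1$, the bound (\ref{eq:third}) shows that (\ref{eq:trunc}) is $O(\tau^{-4})$. With (\ref{eq:small}) we find, uniformly in $N$,
\[
\E\Delta_N(\tau)=\frac{b_N}2\int_0^\infty\frac{g^2\,dg}{1+e^{\theta\tau g}}+O(\tau^{-4})=\frac{3\zeta(3)\,b_N}{4\theta^3\tau^3}+O(\tau^{-4}).
\]
This proves (ii).

For (iii), equation (\ref{eq:small}) gives $\mathcal N\,\Prob(\mathcal N^{1/2}d_2^N\le g)\to bg^2/2$, which is the Poisson limit. The left-hand side is also at most $Cg^2$, so large gaps contribute negligibly to the sum. Replacing $\Delta_N$ by $\Delta_N^{(2)}$ in every sample costs $O(\mathcal N^{3/2}\tau^{-4})=O(\mathcal N^{-1/2})$ in $L^1$.
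\end{proof}

The estimate $\mathcal A=b/8$ in~\cite{BPCS} replaces the denominator of (\ref{eq:Delta}) by its first term. The gaps that matter are of order $1/\tau$, so the second term must be kept, and this produces the factor $3\zeta(3)/4$. The flat state is also not equivalent to a random one in this regime: the two amplitudes differ by a factor of exactly $8$.

Part (iii) places the last crossover at $t\sim\mathcal N^{1/2}N^{2/3}$. It also shows that the smallest sampled gap, in units of $N^{-2/3}\mathcal N^{-1/2}$, has a limiting Rayleigh law with mean $\sqrt{\pi/(2b)}=1.976\ldots$. The fitted prefactors in Table 2 of~\cite{BPCS} lie between $1.92$ and $2.14$ in these units.

\subsection{Finite temperature}

Define the random partition function
\[
\mathcal Z(\tau)=\sum_{k\ge1}\xi_k^2\,e^{-2\tau d_k}.
\]
In the uniform case $\Delta=-\frac14\,d\ln\mathcal Z/d\tau$.

\begin{theorem}\label{th:temp}
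Fix $0\le T<1$ and take the uniform initial condition. Let $t=\tau N^{2/3}$ and $t'=\tau'N^{2/3}$ with fixed $0<\tau<\tau'$. As $N\to\infty$, jointly in law for any finite number of such pairs,
\begin{align}
C(t,t')&\longrightarrow(1-T)\,\frac{\mathcal Z\big(\frac{\tau+\tau'}2\big)}{\sqrt{\mathcal Z(\tau)\,\mathcal Z(\tau')}},\label{eq:C}\\
\int_t^{t'}\Big[e(s)+\frac{\lambda_1-T}2\Big]ds&\longrightarrow\frac14\ln\frac{\mathcal Z(\tau)}{\mathcal Z(\tau')}.\label{eq:eT}
\end{align}
\end{theorem}

The law of the energy crossover (\ref{eq:eT}) is thus the same at all temperatures below $T_c$. Its mean is $\int_\tau^{\tau'}\mathcal E$, with the uniform-state function of Theorem~\ref{th:zero}.

\begin{proof}
We argue conditionally on the spectrum. By tightness and Skorokhod's representation, we may assume along a subsequence that $d_k^N\to d_k$ for each $k$, that $\kappa_N$ is bounded, that $\lambda_1\to2$, and that the spectral density converges to the semi-circle law. Constants may now depend on this sequence of spectra, on $T$ and on the chosen values of $\tau$. We work in the eigenbasis and omit vector arrows.

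\emph{Step 1: removing the constraint.} Let $\mathbf M=\mathbf J-\lambda_1\le0$ and consider
\[
dY=\mathbf MY\,dt+\sqrt{2T\Gamma}\,dB,\qquad\Gamma=|Y|^2/N,\qquad Y(0)=S(0).
\]
By It\^o's formula, $Y$ never vanishes, $S=Y/\sqrt\Gamma$ solves (\ref{eq:langevin}), and
\begin{equation}
d\ln|Y|^2=-4\Big[e+\frac{\lambda_1-T}2+\frac TN\Big]dt+\frac{2\sqrt{2T}}N\,S\cdot dB .
\label{eq:ito}
\end{equation}
The last term has quadratic variation $8Tt/N$, which vanishes on our time-scale. It therefore suffices to prove that, jointly in law,
\begin{equation}
|Y(t)|^2\to\frac{\mathcal Z(\tau)}{(1-T)^2},\qquad Y(t)\cdot Y(t')\to\frac{\mathcal Z(\frac{\tau+\tau'}2)}{1-T}.
\label{eq:goal}
\end{equation}

\emph{Step 2: the mean.} Let $\Lambda_N(t)=N^{-1}\operatorname{Tr}e^{2t\mathbf M}$. The mean $\gamma=\E\Gamma$ solves
\[
\gamma=\Lambda_N+2T\,\Lambda_N*\gamma,
\]
which is the finite $N$ version of the Volterra equation of~\cite{CD}. Let $t_*\asymp N^{2/3}$ be the largest time considered. By Lemma~\ref{lem:bounds}(i), $\Lambda_N(t)\le C(1+t)^{-3/2}$ on $[0,t_*]$. The pointwise limit $\Lambda$ of $\Lambda_N$ satisfies $2\int_0^\infty\Lambda=1$, by the semi-circle law. Thus $2T\int_0^{t_*}\Lambda_N\le T'<1$ for large $N$, and $\int_0^{t_*}\gamma\le C$.

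Split the convolution at $s=(1-\delta)t$. For $\mu=\sup_{t\le t_*}(1+t)^{3/2}\gamma(t)$ this gives $\mu\le C_\delta+T'(1-\delta)^{-3/2}\mu$. Choosing $\delta$ small,
\begin{equation}
\gamma(t)\le C(1+t)^{-3/2}\qquad(t\le t_*).
\label{eq:gamma}
\end{equation}
In particular $\E Y_k(t)^2\le1+2T\int_0^{t_*}\gamma\le C$ for every $k$, and $\E|Y(t)|^2\le C$ for $t\asymp N^{2/3}$.

\emph{Step 3: the noise received in a time window.} Write $I(t_0,t)=\int_{t_0}^te^{(t-s)\mathbf M}\sqrt{2T\Gamma(s)}\,dB(s)$. If the vector $X$ is measurable at time $t_0$, then
\begin{equation}
\begin{gathered}
\E|X\cdot I(t_0,t)|\le C\Big(\E|X|^2\int_{t_0}^t\gamma\Big)^{1/2},\\
\E\Big|\,|I(t_0,t)|^2-2TN\int_{t_0}^t\Lambda_N(t-s)\Gamma(s)\,ds\Big|\le CN^{1/2}\int_{t_0}^t\gamma .
\end{gathered}
\label{eq:window}
\end{equation}
Both follow from the Burkholder-Davis-Gundy and Cauchy-Schwarz inequalities. For the second, let $I_s$ be the martingale obtained by stopping the integral at $s$. The difference is $2\int I_s\cdot dI_s$. Its quadratic variation is at most $8T\sup_s|I_s|^2\int\Gamma$, and Doob's inequality gives $\E\sup_s|I_s|^2\le CN\int\gamma$.

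\emph{Step 4: early times.} Fix $L\ge1$. For $t\le L$, write $Y(t)=e^{t\mathbf M}Y(0)+I(0,t)$. Since $Y(0)$ is uniform, $N^{-1}|e^{t\mathbf M}Y(0)|^2$ has mean $\Lambda_N(t)$ and variance $O(1/N)$. By (\ref{eq:window}), $\Gamma$ solves the equation for $\gamma$ up to an $L^1$ error $C_LN^{-1/2}$. Gronwall's lemma gives $\E|\Gamma(t)-\gamma_\infty(t)|\to0$ uniformly on $[0,L]$. Here $\gamma_\infty=\Lambda+2T\Lambda*\gamma_\infty$, so that $2\int_0^\infty\gamma_\infty=1/(1-T)$.

In each coordinate of $I(0,L)$ we may then replace $\Gamma$ by $\gamma_\infty$, with an error that vanishes in $L^2$. Any fixed number of the top coordinates $Y_k(L)$ therefore converge in law to $\sqrt{v_L}\,\xi_k$, where
\[
v_L=1+2T\int_0^L\gamma_\infty\ \xrightarrow[L\to\infty]{}\ \frac1{1-T}.
\]
Let $Y_{\rm e}(t)=e^{(t-L)\mathbf M}Y(L)$. The bound $\E Y_k(L)^2\le C$ and Lemma~\ref{lem:bounds}(i) control the remaining coordinates. Hence, jointly and also for $\tau=\tau'$,
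\begin{equation}
Y_{\rm e}(t)\cdot Y_{\rm e}(t')\to v_L\,\mathcal Z\big(\tfrac{\tau+\tau'}2\big)\qquad\text{in law}.
\label{eq:early}
\end{equation}
For $t\asymp N^{2/3}$ and large $N$, the same bounds give $\E|Y_{\rm e}(t)|^2\le C$, with $C$ independent of $L$. They also give $\E\big||Y_{\rm e}(t)|^2-|Y_{\rm e}(t-s)|^2\big|\to0$ uniformly for bounded $s$.

\emph{Step 5: late times.} For $t\asymp N^{2/3}$ decompose
\[
Y(t)=Y_{\rm e}(t)+Y_{\rm m}(t)+I(t-L,t),
\]
where $Y_{\rm m}(t)$ collects the noise received in $[L,t-L]$. By (\ref{eq:gamma}),
\[
\E|Y_{\rm m}(t)|^2=2TN\int_L^{t-L}\Lambda_N(t-s)\gamma(s)\,ds\le CL^{-1/2},\qquad\int_{t-L}^t\gamma\le\frac{CL}N .
\]
So (\ref{eq:window}) gives, with $L^1$ errors bounded by $CL^{-1/4}+o(1)$,
\begin{align}
|Y(t)|^2&\simeq|Y_{\rm e}(t)|^2+2T\int_0^L\Lambda_N(s)\,|Y(t-s)|^2\,ds,\label{eq:renew}\\
Y(t)\cdot Y(t')&\simeq Y_{\rm e}(t)\cdot Y_{\rm e}(t').\label{eq:cross}
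\end{align}
For (\ref{eq:cross}) we applied the first bound in (\ref{eq:window}) to $Y(t)\cdot I(t'-L,t')$ and to $Y_{\rm e}(t')\cdot I(t-L,t)$.

Let $T_L=2T\int_0^L\Lambda\le T$ and $\delta_N(t)=\E\big||Y(t)|^2-|Y_{\rm e}(t)|^2/(1-T_L)\big|$, which is bounded. Equation (\ref{eq:renew}) and the end of Step 4 imply
\[
\delta_N(t)\le T\sup_{0\le s\le L}\delta_N(t-s)+CL^{-1/4}+o(1).
\]
Iterating $j$ times gives $\limsup_N\delta_N(t)\le CT^j+CL^{-1/4}$. Let $j\to\infty$ and then $L\to\infty$, so that $T_L\to T$. With (\ref{eq:early}) and (\ref{eq:cross}) this proves (\ref{eq:goal}).
\end{proof}

\section{Discussion}
\label{sec:disc}

The random matrix quantities that enter the finite size relaxation of the spherical Sherrington-Kirkpatrick model are now explicit. The GOE gap distribution (\ref{eq:gap}) is linear in the solution of the Lax pair, whereas its unitary counterpart~\cite{PS14} is quadratic. The level repulsion constant is a multiple of the Tracy-Widom mean. As a result, the amplitude of the $t^{-3}$ decay is fixed by the same number as the $N^{-2/3}$ correction to the mean ground state energy.

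Theorem~\ref{th:temp} shows how little the temperature changes on the time-scale $N^{2/3}$. The noise received early on only resamples the Gaussian amplitudes $\xi_k$. The noise received just before the measurement takes a fraction $T$ of the norm. The noise in between is negligible.

The random function $\mathcal Z$ has appeared elsewhere. By~\cite{BBCW,Parekh} (see also~\cite{GS}), for each fixed $\tau$ the variable $2e^{-2\tau^3/3}e^{2\tau a_1}\mathcal Z(\tau)$ has the law of the boundary value, at time $16\tau^3$, of the half-line stochastic heat equation with delta initial data and critical boundary parameter. For uniform initial states $\mathcal E$ is therefore, up to explicit factors and terms, the growth rate of the mean height in the half-space KPZ equation. We did not use this identity.

Our dynamic results do not cover $T=T_c$ or the activated jumps between the two ground states. At $T>0$ they concern times of order $N^{2/3}$ only, and the time-integrated rather than the instantaneous energy. The barrier between the ground states is proportional to $N^{1/3}d_2^N$~\cite{FPS}, so (\ref{eq:gap}) gives its limiting distribution as well.

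\appendix

\section{Proof of Lemma~\ref{lem:bounds}}
\label{app:bounds}

We start from a moment bound, obtained by the loop equation argument of Bourgade, Mody and Pain~\cite{BMP}. For $\operatorname{Im}z=\eta>0$ let $m(z)=\sum_k(z-a_k^N)^{-1}-V'(z)$. Taking imaginary parts,
\begin{equation}
\sum_k|z-a_k^N|^{-2}\le|m(z)|/\eta .
\label{eq:ward}
\end{equation}
Integration by parts in (\ref{eq:jpdf}), along the vector field $(z-x_k)^{-1}$, gives
\[
\E\Big[\Phi\Big(m^2-U(z)+\sum_k\frac1{(z-a_k^N)^2}\Big)+2\sum_k\frac{\partial_k\Phi}{z-a_k^N}\Big]=0 .
\]
Take $\Phi=m^{p-1}\bar m^{p+1}$ with an integer $p\ge1$. Then $|\partial_k\Phi|\le2p|m|^{2p-1}|z-a_k^N|^{-2}$, and (\ref{eq:ward}) gives
\[
\E|m|^{2p+2}\le\big(|U(z)|+4p\,\eta^{-2}\big)\,\E|m|^{2p}+\eta^{-1}\E|m|^{2p+1}.
\]
Using $|m|/\eta\le\frac12(|m|^2+\eta^{-2})$ and H\"older's inequality,
\begin{equation}
\|m(z)\|_{2p+2}^2\le2|U(z)|+9p\,\eta^{-2}.
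\label{eq:mom}
\end{equation}

\emph{Part (i).} For an integer $L\ge1$ let $\nu_L=\#\{k:|a_k^N|\le L\}$. By (\ref{eq:ward}), $\nu_L\le2L|m(iL)|$. If $L\le N^{2/3}$ then $|U(iL)|\le2L$. For any integer $j\ge1$, (\ref{eq:mom}) with $p=L^3+j$ then gives
\[
\Prob(\nu_L>sL^{3/2})\le(C_j/s)^{2L^3+2j+2}.
\]
If $L>N^{2/3}$ then $\nu_L\le N\le L^{3/2}$. Summing over $L$ shows that $\sup_L\nu_LL^{-3/2}$ has bounded moments of all orders. By (b), so does $\kappa_N=(1+|a_1^N|)^{3/2}\sup_L\nu_LL^{-3/2}$, which has the required property.

\emph{Part (ii).} From $|1+u|\le\exp(\operatorname{Re}u+|u|^2/2)$ we get, whenever $h(z')\ne0$,
\begin{equation}
\ln\Big|\frac{h(z)}{h(z')}\Big|\le|z-z'|\,\Big|\frac{h'(z')}{h(z')}\Big|+\frac{|z-z'|^2}2\Big(1+\sum_i|z'-x_i|^{-2}\Big).
\label{eq:hh}
\end{equation}
Let all $x_i<y$, put $z_0=y+i$ and $m_0=h'(z_0)/h(z_0)$, and let $v\in[y+1,y+2]$. Then $|v-x_i|\ge|z_0-x_i|$ and $\sum_i|z_0-x_i|^{-2}\le|m_0|$. Consequently $|h'(v)/h(v)|\le C(1+|m_0|)$. Applying (\ref{eq:hh}) to the pairs $(z,z_0)$ and $(z_0,v)$,
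\[
|h(z)|\le h(v)\,e^{C_r(1+|m_0|)}\qquad\text{for }|z-y|\le r .
\]
Use this in (\ref{eq:Pk}) for each $z_j$, with $v=v_j$. Then average over $y+2>v_1>\dots>v_k>y+1$ with the weight $\prod_{i<j}(v_i-v_j)$. This rebuilds the density (\ref{eq:jpdf}) of $N$ points, for which $|m(z_0)-m_0|\le k$. Hence
\[
|P_k^N(z_1,\dots,z_k;y)|\le C_r\,\E\big[e^{C_r|m(y+i)|}\,\mathbf 1\{y+1<a_1^N<y+2\}\big].
\]
By (\ref{eq:mom}), $\E e^{s|m(y+i)|}\le C_se^{C_s|y|}$ for every $s>0$. The Cauchy-Schwarz inequality and (b) finish the proof. \qed

\section{The Lax relations}
\label{app:lax}

Let $g$ range over a compact subset of $\mathbb C$ and let $y$ be large. Equation (\ref{eq:volt}), with $f_0=\Ai(y+g)$ and $v=2q^2$, has a bracket of size $O(t-y)$ and is solved by iteration. This constructs $f=\Ai(y+g)\,\eta$, analytic in $g$. As $y\to\infty$, $\eta\to1$ and $\eta_y\to0$, and $\eta_g\to0$ by Cauchy's estimate. The differential equation extends $f$ to all $y$. A solution of that equation which is $o(\Ai(y+g))$ vanishes identically.

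The Wronskian $q'f-qf_y$ has derivative $-gqf$ and tends to zero at $+\infty$. This is the first relation in (\ref{eq:lax}). For the second, let $\mathcal S=\partial_y^2-(y+g+2q^2)$. Then
\[
\mathcal Sf_g=f,\qquad\mathcal Sf_y=(1+4qq')f,\qquad\mathcal S(qW)=-gqW-3qq'f-q^2f_y=-4qq'f .
\]
Thus $f_g-f_y-qW$ is annihilated by $\mathcal S$. It equals $\Ai(y+g)(\eta_g-\eta_y)-qW=o(\Ai(y+g))$, so it is zero. \qed

\end{document}
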